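# A Note on Sign Patterns and Quadratic Convergence of the Homogeneous and Self-Dual Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of a theorem of Wu, Wu and Ye: for every linear program, feasible or not, the duality gap in the homogeneous and self-dual predictor-corrector algorithm either reaches zero or converges to zero quadratically. The main step is to bound the predictor direction by a constant times the gap. We obtain this bound, at every strictly feasible point, from one identity and the fact that there are finitely many sign patterns. The proof of the theorem uses no strictly complementary solution, optimal partition, least-squares problem or error bound.

**Key words:** Linear programming, interior point algorithms, self-dual, quadratic convergence, sign patterns.

## 1 Introduction

Let $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$ be arbitrary, and consider the pair of linear programs

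$$\begin{array}{lll}
(LP) & \text{minimize } c^Tx & \text{subject to } Ax=b,\ x\ge 0,\\
(LD) & \text{maximize } b^Ty & \text{subject to } A^Ty+s=c,\ s\ge 0.
\end{array}$$

A positive sequence converges to zero *quadratically* if it tends to zero and each term is at most a fixed multiple of the square of the preceding one. Throughout, $e$ is the vector of ones, norms are Euclidean, and constants may depend on $A$, $b$ and $c$.

For programs with strictly feasible primal and dual points, Mehrotra [5] and Ye, Güler, Tapia and Zhang [16] proved quadratic convergence of the duality gap in the Mizuno-Todd-Ye predictor-corrector algorithm [6]. Ye and Anstreicher [15] treated monotone linear complementarity problems (LCP) with a strictly complementary solution. Wu, Wu and Ye [13] then obtained the result with no assumption on (LP), for the homogeneous and self-dual algorithm of Ye, Todd and Mizuno [17].

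The difficulty is to show that the predictor direction is of the order of the gap. The argument of [13], which follows [15, 16] (see also the books [12, 14]), has four stages:

(S1) A strictly complementary solution divides the variables into large and small ones.

(S2) Centrality keeps the large variables away from zero [1].

(S3) A scaled norm estimate bounds the direction in the small variables.

(S4) The remaining components are shown to solve a weighted least-squares problem, whose solution is then estimated.

Another route, which also reaches beyond linear programming, goes through error bounds; see Monteiro and Wright [8] and Tseng [10]. In our setting it takes a nearby solution from Hoffman's theorem [2], compares it with the Newton point in a scaled norm, and removes the scaling by using centrality and boundedness of the iterates.

In this note we bound the direction without referring to any solution or to the central path. We show that the gap strictly decreases along every nonzero feasible direction whose signs agree with those of the predictor. There are finitely many sign patterns, so compactness makes the rate of decrease uniform, and this is the required bound (Lemma 2).

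The closest earlier idea comes from the primal affine-scaling method. Tseng and Luo [11] showed that its direction is bounded by a constant times the decrease in the objective, whatever the diagonal scaling; see also Monteiro, Tsuchiya and Wang [7] and Lara, Gonzaga and Tunçel [4]. Lemma 2 is a primal-dual form of that bound, and our use of signs and compactness is in the spirit of Stewart's theorem on scaled projections [9]. Our contribution is to observe that self-duality gives the bound a direct proof of a few lines, and that it replaces all of (S1)-(S4). We know of no earlier proof of quadratic convergence along these lines.

The proof of the main result, Theorem 3, relies on no cited result. Strict complementarity and Hoffman's theorem enter only afterwards, in Corollary 4, where the rate is transferred to the variables of (LP) and (LD).

## 2 The homogeneous and self-dual LP model

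Put $\nu=n+1$, $\bar b=b-Ae$, $\bar c=c-e$ and $\bar z=c^Te+1$. With the starting point used in [13], the model of [17] is

$$\begin{array}{lll}
(HSLP) & \min & \nu\theta\\
& \text{s.t.} & s=c\tau-A^Ty-\bar c\theta,\\
& & \kappa=-c^Tx+b^Ty+\bar z\theta,\\
& & 0=Ax-b\tau+\bar b\theta,\\
& & 0=\bar c^Tx-\bar z\tau-\bar b^Ty+\nu,\\
& & x,\tau,s,\kappa\ge 0,\qquad y,\theta \text{ free}.
\end{array}\tag{1}$$

The starting point is $x=s=e$, $y=0$, $\tau=\kappa=\theta=1$, and it satisfies (1). The following result relates the model to (LP). We need it only for Corollary 4.

**Theorem 1** (Ye, Todd and Mizuno [17]). *(HSLP) has an optimal solution with $\theta^*=0$, $x^*+s^*>0$ and $\tau^*+\kappa^*>0$. For any such solution, $\tau^*>0$ if and only if (LP) and (LD) are both feasible.* □

## 3 The LCP form and the predictor-corrector algorithm

From now on we append $\tau$ to $x$, $\kappa$ to $s$, and $\theta$ to $y$, so that $x,s\in R^\nu$. The equations in (1) become

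$$\begin{pmatrix}s\\0\end{pmatrix}=M\begin{pmatrix}x\\y\end{pmatrix}+q,\qquad
M=\begin{pmatrix}0&c&-A^T&-\bar c\\-c^T&0&b^T&\bar z\\A&-b&0&\bar b\\\bar c^T&-\bar z&-\bar b^T&0\end{pmatrix},\quad
q=\begin{pmatrix}0\\0\\0\\\nu\end{pmatrix}.\tag{2}$$

Since $M^T=-M$, the gap $x^Ts$ equals $\nu\theta$. For the same reason, the subspace

$$V=\left\{(u,v):\begin{pmatrix}v\\0\end{pmatrix}=M\begin{pmatrix}u\\w\end{pmatrix}\text{ for some }w\right\}\subseteq R^{2\nu}$$

satisfies

$$u^Tv=0\quad\text{for all }(u,v)\in V.\tag{3}$$

Let $\mathcal F^0$ be the set of solutions of (2) with $x,s>0$. Write $\mu=x^Ts/\nu$, $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$, and

$$\mathcal N(\beta)=\{(x,s,y)\in\mathcal F^0:\|Xs-\mu e\|\le\beta\mu\}.$$

At a point of $\mathcal F^0$, the search direction with parameter $\gamma$ is defined by

$$Xd_s+Sd_x=\gamma\mu e-Xs,\qquad \begin{pmatrix}d_s\\0\end{pmatrix}=M\begin{pmatrix}d_x\\d_y\end{pmatrix}.\tag{4}$$

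This system is always solvable. Eliminating $d_s$ leaves a system with matrix $H=M+\mathrm{Diag}(X^{-1}S,0)$ and a right-hand side of the form $(r,0)$. If $H^T(u,w)=0$, then $u^TX^{-1}Su=0$, so $u=0$ and $(u,w)$ is orthogonal to $(r,0)$.

The algorithm, with $\beta=1/4$ as in [13], starts from $x^0=s^0=e$ and alternates two steps.

*Predictor* ($k$ even). At $(x^k,s^k,y^k)\in\mathcal N(1/4)$, solve (4) with $\gamma=0$. Take the step length $\alpha^k$ to be the supremum of those that lead to a point of $\mathcal N(1/2)$. Stop if the new gap is zero.

*Corrector.* At $(x^{k+1},s^{k+1},y^{k+1})\in\mathcal N(1/2)$, solve (4) with $\gamma=1$ and take a full step.

The rest of this section is the standard analysis of these steps [3, 6, 16], included for completeness. Let $D_x=\mathrm{Diag}(d_x)$. By (3) and (4), a step of length $\alpha$ gives

$$X(\alpha)s(\alpha)=(1-\alpha)Xs+\alpha\gamma\mu e+\alpha^2D_xd_s,\qquad \mu(\alpha)=(1-\alpha+\alpha\gamma)\mu.\tag{5}$$

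Also,

$$2\|D_xd_s\|\le\sum_j\left(\frac{s_j}{x_j}(d_x)_j^2+\frac{x_j}{s_j}(d_s)_j^2\right)=\sum_j\frac{(\gamma\mu-x_js_j)^2}{x_js_j}.\tag{6}$$

The inequality follows from the arithmetic-geometric mean inequality. For the equality, divide the $j$th component of the first equation in (4) by $\sqrt{x_js_j}$, square, sum, and use (3).

In a corrector step, $x_js_j\ge\mu/2$ and $\|Xs-\mu e\|\le\mu/2$, so (6) gives $\|D_xd_s\|\le\mu/4$. By (5), all products $x_j(\alpha)s_j(\alpha)$ stay at least $\mu/4$ for $0\le\alpha\le1$, and the full step ends in $\mathcal N(1/4)$ with $\mu^{k+2}=\mu^{k+1}$.

In a predictor step, (5) shows that $\alpha^k\le1$. If $\alpha^k=1$, the new point is feasible with zero gap, and the algorithm stops. Otherwise, by continuity, the new point is nonnegative and satisfies the inequality defining $\mathcal N(1/2)$ with $\mu^{k+1}>0$, so it lies in $\mathcal N(1/2)$. That inequality is tight, since otherwise the step could be lengthened. Hence, by (5),

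$$\tfrac12\mu^{k+1}=\|(1-\alpha^k)(X^ks^k-\mu^ke)+(\alpha^k)^2D_xd_s\|\le\tfrac14\mu^{k+1}+(\alpha^k)^2\|D_xd_s\|,$$

and therefore

$$\mu^{k+2}=(1-\alpha^k)\mu^k\le4(\alpha^k)^2\|D_xd_s\|.\tag{7}$$

It remains to bound the predictor direction.

## 4 A sign-pattern analysis of convergence

**Lemma 2.** *There is a constant $C$, depending only on $M$, such that at every point of $\mathcal F^0$ the direction $d=(d_x,d_s)$ given by (4) with $\gamma=0$ satisfies*

$$\|d\|\le C\,x^Ts.$$

*Proof.* For $h=(u,v)\in V$ let $\ell(h)=e^Tu+e^Tv$. If $(x',s')\in(e,e)+V$, then applying (3) to $h$, to $(x'-e,s'-e)$ and to their sum gives

$$\ell(h)=(s')^Tu+(x')^Tv.$$

The choice $(x',s')=(x,s)$ shows, by (4), that $\ell(d)=-x^Ts$. In particular $d\ne0$. Now choose $(x',s')=(x+d_x,s+d_s)$. By (4), $s'=-X^{-1}Sd_x$ and $x'=-S^{-1}Xd_s$, so

$$\ell(h)=-\sum_j\left(\frac{s_j}{x_j}(d_x)_j\,u_j+\frac{x_j}{s_j}(d_s)_j\,v_j\right)\quad\text{for all }h=(u,v)\in V.\tag{8}$$

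Let $U(d)$ be the set of unit vectors $h\in V$ with $h_i\ge0$ where $d_i>0$, $h_i\le0$ where $d_i<0$, and $h_i=0$ where $d_i=0$. This set is compact and contains $d/\|d\|$. For $h\in U(d)$, every term of the sum in (8) is nonnegative and at least one is positive. Thus $\ell<0$ on $U(d)$.

The set $U(d)$ depends only on the sign pattern of $d$. As the point ranges over $\mathcal F^0$, only finitely many such sets occur, so their union is compact. The fixed linear function $\ell$ is negative on this union, and hence at most $-1/C$ there for some $C>0$. Evaluating it at $d/\|d\|$ gives $\|d\|\le-C\ell(d)=C\,x^Ts$. □

We can now prove the theorem of Wu, Wu and Ye [13, Theorem 3].

**Theorem 3.** *For any $A$, $b$ and $c$, the algorithm with $\beta=1/4$ either stops at an optimal solution of (HSLP), or generates an infinite sequence whose gaps $(x^k)^Ts^k$, $k=0,2,4,\dots$, converge to zero quadratically. In the latter case, for every even $k$,*

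$$(x^{k+2})^Ts^{k+2}\le\Big(1-\frac1{2\sqrt\nu}\Big)(x^k)^Ts^k
\qquad\text{and}\qquad
(x^{k+2})^Ts^{k+2}\le2\nu C^2\big((x^k)^Ts^k\big)^2.$$

*Proof.* Suppose the algorithm does not stop. For $\gamma=0$, (6) reads $2\|D_xd_s\|\le\nu\mu^k$, so (7) gives $1-\alpha^k\le2\nu(\alpha^k)^2$. This forces $\alpha^k\ge1/(2\sqrt\nu)$, since otherwise the left side is above $1/2$ and the right side below it. The first inequality follows, and the gap tends to zero.

For the second, (7) and Lemma 2 give

$$\mu^{k+2}\le4\|D_xd_s\|\le2\|d\|^2\le2C^2\big((x^k)^Ts^k\big)^2.$$

Multiply by $\nu$. □

The argument needs the equality in (3), and we make no claim for general monotone LCP.

Finally we recover the consequence drawn in [13, Corollary 4]. Let $(\hat x^k,\hat s^k,\hat y^k)$ be the iterate for (LP) and (LD), obtained by deleting the last coordinates of $x^k,s^k,y^k$ and dividing by $\tau^k$. We write $a^k=\Theta(b^k)$ if $a^k/b^k$ stays between two positive constants. By Theorem 3, any sequence that is $\Theta(\mu^k)$ converges to zero quadratically along even $k$.

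**Corollary 4.** *Suppose the algorithm does not stop, and let $k$ run through the even integers.*

i. *If (LP) and (LD) are both feasible, the distance from $(\hat x^k,\hat s^k,\hat y^k)$ to the primal-dual optimal set is $\Theta(\mu^k)$, and so converges to zero quadratically.*

ii. *Otherwise $\tau^k=\Theta(\mu^k)$ and $\|(\hat x^k,\hat s^k)\|=\Theta(1/\mu^k)$. Thus $\tau^k$ and $1/\|(\hat x^k,\hat s^k)\|$ converge to zero quadratically.*

*Proof.* We first repeat an argument of Güler and Ye [1]. Take $(x^*,s^*)$ from Theorem 1, with $\tau^*$ and $\kappa^*$ appended. Applying (3) to $(x^k-e,s^k-e)$ and to $(x^k-x^*,s^k-s^*)$ gives

$$e^Tx^k+e^Ts^k=\nu(1+\mu^k)\le2\nu,\qquad (s^*)^Tx^k+(x^*)^Ts^k=\nu\mu^k.$$

Moreover $x_j^ks_j^k=\Theta(\mu^k)$. If $x_j^*>0$, then $x_j^k\le2\nu$ and $s_j^k\le\nu\mu^k/x_j^*$, so $x_j^k=\Theta(1)$ and $s_j^k=\Theta(\mu^k)$. For every other $j$ we have $s_j^*>0$, and the roles are reversed.

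In case (i), $\tau^k=\Theta(1)$ and $\kappa^k=\Theta(\mu^k)$. By (1) and $\theta^k=\mu^k$, the residuals

$$A\hat x^k-b=-\frac{\mu^k}{\tau^k}\bar b,\qquad
A^T\hat y^k+\hat s^k-c=-\frac{\mu^k}{\tau^k}\bar c,\qquad
c^T\hat x^k-b^T\hat y^k=\frac{\bar z\mu^k-\kappa^k}{\tau^k}$$

are $O(\mu^k)$, and $\hat x^k,\hat s^k>0$. Hoffman's theorem [2] states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant, depending only on the system, times the largest violation at that point. So the distance to the optimal set is $O(\mu^k)$. For the lower bound, every optimal triple has $x_1=0$ or $s_1=0$, while $\min(\hat x_1^k,\hat s_1^k)=\Theta(\mu^k)$.

In case (ii), $\kappa^*>0$, so $\tau^k=\Theta(\mu^k)$. Since $x_j^k+s_j^k=\Theta(1)$ for every $j$, we get $\|(\hat x^k,\hat s^k)\|=\Theta(1/\mu^k)$. □
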